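# Exact Wasserstein Distance in Near-Linear Memory: An Õ(√n)-Sweep Proximal Point Method and a Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn-type methods scale well because an iteration is one sweep over the $n\times n$ cost matrix and passes only $O(n)$ numbers to the next. The proximal point method IPOT of Xie et al. seeks the exact Wasserstein distance with iterations of this kind. We ask how many sweeps exactness takes. We give a proximal point method that (a) uses one sweep and $\tilde O(n^2)$ operations per step, (b) stores $O(n\log^4 n)$ entries, (c) converges linearly at rate $1-1/\tilde O(\sqrt n)$ on every instance, and (d) provides a sparse feasible plan and a dual certificate at every step. Exact optimal transport and maximum weight bipartite matching with polynomially bounded data therefore take $\tilde O(\sqrt n)$ sweeps in near-linear memory. The best bounds known to us were $\tilde O(n)$, and $n^{3/4+o(1)}$ for unweighted matching. The method extends to barycenters. Conversely, with unrestricted marginals, every Sinkhorn-type method needs $\tilde\Omega(\min\{\sqrt n,\log(1/\epsilon)\})$ sweeps to reach error $\epsilon$, even with unlimited memory.

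## 1 INTRODUCTION

In many applications of Wasserstein distance, the cost matrix is too large to store and is recomputed from the data whenever it is needed. We consider the discrete *optimal transport* (OT) problem
$$
W(\mu,\nu)=\min_{\Gamma\in\Sigma(\mu,\nu)}\langle C,\Gamma\rangle. \tag{1}
$$
Here $\mu,\nu\in\mathbb R^n$ are positive probability vectors, $C\in[0,1]^{n\times n}$, and $\Sigma(\mu,\nu)$ is the set of nonnegative matrices with marginals $\mu$ and $\nu$. A *sweep*, or pass, reads $C$ once.

The Sinkhorn algorithm [1] suits this setting, but it solves a regularized problem. Xie, Wang, Wang and Zha [2] proposed IPOT to remove the regularization at no extra cost per iteration. It makes one warm-started Sinkhorn update in each step of an entropic proximal point method. They observed linear convergence, although their theory needs increasingly accurate inner solves and gives no rate in terms of $n$. The one-update iteration is now known to be a Bregman Douglas–Rachford splitting that runs in linear memory [3], and this splitting can fail to converge [4].

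Can some proximal point method reach the exact distance with one sweep per step, near-linear memory, and a rate that holds on every instance? And can exactness ever be as cheap as a few Sinkhorn iterations?

We answer the first question positively with the Lewis-weight Proximal point method for Optimal Transport (LPOT). It keeps the design of IPOT, one warm-started inner update per proximal step, and changes the Bregman kernel. The new kernel is a randomly rescaled Lewis-weight barrier. Our main observation is that the rescaling makes all but $\tilde O(n)$ of its $n^2$ weights negligible, **at all points simultaneously**. LPOT reaches error $\epsilon$ in $O(\sqrt n\log^4 n\,\log(n/\epsilon))$ sweeps.

The answer to the second question is negative. For general marginals, we prove that exactness costs $\tilde\Omega(\sqrt n)$ sweeps in a model that contains Sinkhorn, IPOT and LPOT.

LPOT also computes barycenters of $K$ distributions in $\tilde O(Kn)$ memory (Section 4). This addresses the storage of $K$ dense plans, which [2] left for future work.

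## 2 PRELIMINARIES

### 2.1 Optimal Transport with Few Sweeps

We use two models. In both, the marginals are known in advance.

- A *streaming algorithm* with memory $S$ reads $C$ row by row in each sweep and stores at most $S$ bits.
- A *Sinkhorn-type algorithm* with bandwidth $S$ has unlimited memory and computing power. In a sweep, every row, or every column, returns a self-delimiting bit string. This string is an arbitrary function of that row or column, of the replies in earlier sweeps, and of shared random bits. The replies in one sweep total at most $S$ bits.

With $S=\tilde O(n)$, the second model covers floating-point products with Gibbs kernels at any temperatures, $c$-transforms, and the extraction of $\tilde O(n)$ entries. It covers IPOT, since an entry of the IPOT plan depends only on the corresponding cost and on earlier scaling vectors.

With quadratic memory and random access, (1) can be solved in $\tilde O(n^2)$ time [5]. There is also an $\tilde O(\sqrt n)$-round distributed method in which the nodes keep a state for every edge [6]. The following table lists the low-memory results known to us. "Exact" refers to polynomially bounded integer data.

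| Method | Guarantee | Sweeps | Memory |
|---|---|---|---|
| Assadi et al. [7] | error $\epsilon$ | $\tilde O(1/\epsilon)$ | $\tilde O(n)$ |
| Assadi et al. [7] | exact, unweighted matching | $n^{3/4+o(1)}$ | $\tilde O(n)$ |
| Liu et al. [8] | exact, weighted matching | $\tilde O(n)$ | $\tilde O(n)$ |
| van den Brand et al. [9] | exact | $\tilde O(\sqrt n)$ | $\tilde O(n^{3/2})$ |
| **LPOT** | exact | $\tilde O(\sqrt n)$ | $\tilde O(n)$ |

For matching, the streaming lower bound of [10] is about $\log n/\log\log n$ passes. Polynomial bounds are known for greedy independent sets and for cuts with exponentially large edge capacities [11, 12].

### 2.2 Generalized Proximal Point Method

We treat the pair of linear programs
$$
\min\Big\{\langle c,x\rangle:\ \sum_e x_ea_e=b,\ x\ge0\Big\},\qquad
\max\big\{\langle b,y\rangle:\ s_e:=c_e-\langle a_e,y\rangle\ge0\ \ \forall e\big\}, \tag{2}
$$
where $b\in(0,1]^d$, $a_e\in\{0,1\}^d$ and $c_e\in[0,2]$. The $d$ unit vectors are columns of cost $1$, called *slack* columns. Every other column is called *ordinary* and has at least two ones.

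For (1), take $d=2n$, $b=(\mu,\nu)$, and one ordinary column for each pair $(i,j)$. A feasible $x$ is a partial plan in which undelivered mass pays $2$ per unit. Completing it by the north-west corner rule adds fewer than $2n$ entries and pays at most $1$ per unit. This gives $\Gamma\in\Sigma(\mu,\nu)$ with
$$
\langle b,y\rangle\le W(\mu,\nu)\le\langle C,\Gamma\rangle\le\langle c,x\rangle \tag{3}
$$
for every feasible $y$.

Given a convex kernel $\phi$ with Bregman divergence $D_\phi$, the proximal point iteration for the dual is
$$
y^{(t+1)}=\arg\min_y\ -\langle b,y\rangle+\beta^{(t)}D_\phi(y,y^{(t)}).
$$
If $\nabla\phi(y^{(0)})=\eta^{(0)}b$, its optimality conditions are
$$
\nabla\phi(y^{(t)})=\eta^{(t)}b,\qquad \eta^{(t+1)}=\eta^{(t)}+1/\beta^{(t)}. \tag{4}
$$

## 3 LEWIS WEIGHT BASED PROXIMAL POINT METHOD

Let $M=2^\Lambda$ be the least power of two that exceeds both the number of columns and a large absolute constant. Put $p=4\Lambda^2$. Give each ordinary column a random *level* $h_e\in\{0,\dots,\Lambda\}$, with $\Pr(h_e\ge j)=2^{-j}$ for $0\le j\le\Lambda$. Set
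$$
\xi_e=2^{\,2-h_e/\Lambda}\in[2,4]\quad\text{(ordinary)},\qquad \xi_e=1\quad\text{(slack)}.
$$
The levels need only be $k$-wise independent, where $k$ is a large even multiple of $d\Lambda^4$. We store a random polynomial of degree less than $k$ over $\mathbb F_M$ and let $h_e$ be the number of leading zeros of its value at $e$.

Our kernel is
$$
\phi(y)=\min_{X\succ0}\ -\frac12\log\det X+\frac1{2p}\sum_e\Big(\frac{a_e^\top Xa_e}{\xi_es_e^2}\Big)^p. \tag{5}
$$
Apart from the factors $\xi_e$ and the larger exponent, this is the Lewis-weight barrier of Lee and Sidford [13], which is the source of the $\sqrt d$ rate. Its weights are ordinarily dense, and that is the obstacle to using it in small memory. The factors $\xi_e$ remove this obstacle by a counting argument in the spirit of Clarkson's sampling [14].

We represent $X^{-1}$ as $H=\sum_e\omega_ea_ea_e^\top$ and write
$$
R_e=a_e^\top H^{-1}a_e,\qquad r_e=R_e/s_e^2,\qquad \sigma_e=(r_e/\xi_e)^p.
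$$
Condition (4) and optimality in (5) say that the two residuals
$$
g=\sum_e\frac{\sigma_e}{s_e}a_e-\eta b,\qquad G=H-\sum_e\frac{\sigma_e}{R_e}a_ea_e^\top \tag{6}
$$
vanish. LPOT makes one damped correction of each residual and then moves to the next proximal step. Its parameters are
$$
\alpha=\frac1{25p},\qquad \rho_0=\frac\kappa p,\qquad \theta=\frac{\alpha\rho_0}{100\sqrt d},
$$
where $\kappa>0$ is a small absolute constant.

> **Algorithm 1: LPOT**
>
> Set $\eta\leftarrow1/4$ and $y_i\leftarrow1-4/b_i$. Set $\omega_e\leftarrow(b_i/4)^2$ for the $i$-th slack column and $\omega_e\leftarrow0$ for ordinary columns.
>
> For $t=0,1,2,\dots$, with all right-hand sides evaluated at the current state:
>
> 1. Sweep over the columns and store $\mathcal A=\{e:\sigma_e\ge M^{-4}\}$.
> 2. Set $g_{\mathcal A}\leftarrow\sum_{e\in\mathcal A}\sigma_ea_e/s_e-\eta b$ and $y\leftarrow y-\alpha H^{-1}g_{\mathcal A}$.
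> 3. Set $\omega_e\leftarrow(1-\alpha)\omega_e+\alpha\sigma_e/R_e$ for $e\in\mathcal A$, and $\omega_e\leftarrow0$ otherwise.
> 4. Set $\eta\leftarrow(1+\theta)\eta$.

After step 1, a primal point supported on $\mathcal A$ is available without another sweep:
$$
x_e=\frac{\sigma_e}{\eta s_e}\Big(1-\frac{a_e^\top H_{\mathcal A}^{-1}g_{\mathcal A}}{s_e}\Big),\qquad
H_{\mathcal A}=\sum_{e\in\mathcal A}\frac{\sigma_e}{s_e^2}a_ea_e^\top. \tag{7}
$$

## 4 WASSERSTEIN BARYCENTER BY LPOT

Let $\mu_1,\dots,\mu_K\in\mathbb R^n$ be positive probability vectors, with $K\ge2$, and let $\lambda_k\ge0$ be weights that sum to one. The fixed-support barycenter minimizes $\sum_k\lambda_kW(\mu_k,q)$ over probability vectors $q$. Substituting $q=\mathbf 1-m$ and adding slacks gives
$$
\min\ \sum_k\big(\lambda_k\langle C,\Gamma_k\rangle+\|u_k\|_1+\|v_k\|_1\big)
\quad\text{s.t.}\quad \Gamma_k\mathbf 1+u_k=\mu_k,\quad \Gamma_k^\top\mathbf 1+v_k+m=\mathbf 1, \tag{8}
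$$
with all variables nonnegative. This has the form (2) with $d=2Kn$.

Any feasible point of (8) can be repaired without increasing its objective:

- If $\|q\|_1\le1$, increase $q$ to a probability vector and complete each $\Gamma_k$. The added mass is $\|u_k\|_1$.
- If $\|q\|_1>1$, divide $q$ and all $\Gamma_k$ by $\|q\|_1$, and then complete each $\Gamma_k$. The added mass is $\|v_k\|_1/\|q\|_1$.

Hence (8) has the same value as the barycenter problem, and Algorithm 1 applies unchanged.

## 5 THEORETICAL ANALYSIS

The first theorem shows that one inner update per proximal step always suffices.

**Theorem 5.1.** *For every instance of (2) and every choice of the levels, iteration $t$ of Algorithm 1 gives feasible points $x^{(t)}$ and $y^{(t)}$ with*
$$
\langle c,x^{(t)}\rangle-\langle b,y^{(t)}\rangle\le 8d\,(1+\theta)^{-t},\qquad \theta=\Theta\Big(\frac1{\sqrt d\,\log^4M}\Big).
$$
*With probability at least $1-2^{-d}$, we have $|\mathcal A|=O(d\log^4M)$ in all iterations.*

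In the next theorem, $\tilde O$ hides powers of $\log U$, where $U=M/(\epsilon\min_i b_i)$.

**Theorem 5.2.** *Let $0<\epsilon<1$. The following hold with high probability.*

*(a) LPOT finds a sparse plan in $\Sigma(\mu,\nu)$, certified to be $\epsilon$-optimal, in $O(\sqrt n\log^4 n\log(n/\epsilon))$ sweeps. It uses $\tilde O(n)$ bits of memory and $\tilde O(n^2)$ operations per sweep.*

*(b) If all entries of $C,\mu,\nu$ are multiples of $1/Z$ for an integer $Z$, then taking $\epsilon=1/(2Z^2)$ yields the exact distance and an optimal plan.*

*(c) In a bipartite graph on $n$ vertices with polynomially bounded integer weights, a maximum weight matching can be found in $\tilde O(\sqrt n)$ passes and $\tilde O(n)$ bits. The edges may arrive in any order.*

*(d) An $\epsilon$-optimal barycenter can be found in $O(\sqrt{Kn}\log^4(Kn)\log(Kn/\epsilon))$ sweeps and $\tilde O(Kn)$ bits.*

The last theorem limits what any other method can do.

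**Theorem 5.3.** *Let $S\ge n$ and $0\le\epsilon<1/2$. Suppose a randomized algorithm uses $T$ sweeps and returns $W(\mu,\nu)$ within error $\epsilon$, with probability at least $2/3$, whenever $C\in\{0,1\}^{n\times n}$.*

*(a) If it is Sinkhorn-type with bandwidth $S$, then*
$$
T=\Omega\Big(\min\big\{n/\sqrt S,\ \log(1/\epsilon)\big\}\big/\log n\Big).
$$

*(b) If it is a streaming algorithm with memory $S$, the same bound holds with $(n^2/S)^{1/3}$ in place of $n/\sqrt S$.*

Thus the worst-case error of a Sinkhorn-type method with $S=\tilde O(n)$ is at least $n^{-O(T)}$ until $T$ reaches $\tilde\Omega(\sqrt n)$. In that range, linear convergence is the best possible. Adding $1$ to all costs makes the hard instances metric. Their masses have $O(T\log n)$ bits, so Theorem 5.3 does not show that Theorem 5.2(b) is optimal for polynomially bounded data.

The proofs are in the appendix.

## 6 CONCLUSION

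A proximal point method with one sweep per step and near-linear memory can converge to the exact Wasserstein distance at a rate that depends only on $n$. For polynomially bounded data, $\tilde O(\sqrt n)$ sweeps suffice. For unrestricted marginals, polynomially many are necessary. Our bounds leave open whether polylogarithmically many suffice for polynomially bounded data. The constants in LPOT were chosen for the proof, and we make no claim about its practical speed.

---

# Appendix

## A Analysis of LPOT

### A.1 Basic Framework and Preliminaries

All implied constants are absolute. We first choose $\kappa$ small and then take $M$ large. Define
$$
\rho^2=2g^\top H^{-1}g+\|H^{-1/2}GH^{-1/2}\|_F^2.
$$
A state $(y,\omega,\eta)$ is *centered* if $H\succ0$, all $s_e>0$, and
$$
\rho\le\rho_0,\qquad 0\le\omega_eR_e\le2\sigma_e\quad\text{for all }e.
$$
To accommodate rounding, we allow $\mathcal A$ to be any set between $\{\sigma_e\ge2M^{-4}\}$ and $\{\sigma_e\ge M^{-4}\}$.

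Fix a centered state. We may assume $H=I$, after replacing $a_e,b,y$ by $H^{-1/2}a_e,H^{-1/2}b,H^{1/2}y$. Put $u_e=a_e/|a_e|$, so that $a_e/s_e=\sqrt{r_e}\,u_e$. By (6),
$$
(1-\rho)I\preceq\sum_e\sigma_eu_eu_e^\top\preceq(1+\rho)I. \tag{9}
$$
Hence $\sum_e\sigma_e\le(1+\rho)d$, $\sigma_e\le1+\rho$, and $r_e=\xi_e\sigma_e^{1/p}\le4(1+\rho)$.

On $\mathcal A$ we have $r_e\ge2^{-1/\Lambda}\ge0.9$. The columns outside $\mathcal A$ have total weight at most $2M^{-3}$. Therefore
$$
\tfrac34I\preceq H_{\mathcal A}\preceq\sum_e\sigma_er_eu_eu_e^\top\preceq5I. \tag{10}
$$

Consider pairs $v=(z,E)$ of a vector and a symmetric matrix, with the Euclidean norm $\|v\|^2=2|z|^2+\|E\|_F^2$. Write
$$
\delta_e=\sqrt{r_e}\langle u_e,z\rangle,\qquad \gamma_e=u_e^\top Eu_e,\qquad \|f\|_\sigma^2=\sum_e\sigma_ef_e^2.
$$
Using (9), (10) and $\gamma_e^2\le|Eu_e|^2$, we get
$$
\tfrac34|z|^2\le\|\delta\|_\sigma^2\le5|z|^2,\qquad
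\|\gamma\|_\sigma^2\le(1+\rho)\|E\|_F^2,\qquad
|\delta_e|,|\gamma_e|\le2\|v\|. \tag{11}
$$
Taking adjoints gives, for every $f$,
$$
\Big|\sum_e\sigma_ef_e\sqrt{r_e}u_e\Big|\le\sqrt5\,\|f\|_\sigma,\qquad
\Big\|\sum_e\sigma_ef_eu_eu_e^\top\Big\|_F\le2\|f\|_\sigma. \tag{12}
$$

Let $\mathcal G(v)$ be the pair of residuals (6) at $y+z$ and $H=I+E$, with $\eta$ unchanged. In particular, $\|\mathcal G(0)\|=\rho$.

**Lemma A.1 (Linearization).** *There is a self-adjoint operator $J$ with spectrum in $[1/6,25p]$ such that*
$$
\|\mathcal G(v)-\mathcal G(0)-Jv\|=O(p^2\|v\|^2)\qquad\text{whenever }\|v\|\le1/(10p).
$$

*Proof.*

1. Put $\tilde E=I-(I+E)^{-1}$ and $\tilde\gamma_e=u_e^\top\tilde Eu_e$. The move multiplies $s_e$ by $1-\delta_e$ and $R_e$ by $1-\tilde\gamma_e$. Thus the components of $\mathcal G(v)$ are
$$
\sum_e\sigma_e\frac{(1-\tilde\gamma_e)^p}{(1-\delta_e)^{2p+1}}\sqrt{r_e}u_e-\eta b,\qquad
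I+E-\sum_e\sigma_e\frac{(1-\tilde\gamma_e)^{p-1}}{(1-\delta_e)^{2p}}u_eu_e^\top.
$$

2. Expand both fractions to first order. The remainders are $O(p^2(\delta_e^2+\tilde\gamma_e^2))$, so by (11) their $\sigma$-norms are $O(p^2\|v\|^2)$. Also $\|\tilde\gamma-\gamma\|_\sigma\le2\|\tilde E-E\|_F=O(\|v\|^2)$. By (12), the claimed estimate holds with $\zeta_e=2\delta_e-\gamma_e$ and
$$
Jv=\Big(\sum_e\sigma_e(p\zeta_e+\delta_e)\sqrt{r_e}u_e,\ \ E-\sum_e\sigma_e(p\zeta_e+\gamma_e)u_eu_e^\top\Big).
$$

3. For a second pair $v'$,
$$
\langle v',Jv\rangle=\langle E',E\rangle+\sum_e\sigma_e\big(p\zeta_e\zeta_e'+2\delta_e\delta_e'-\gamma_e\gamma_e'\big),
$$
so $J$ is self-adjoint. Cauchy–Schwarz gives $\gamma_e^2=(2\delta_e-\zeta_e)^2\le5(\delta_e^2+p\zeta_e^2)$. Together with (11), this yields
$$
\langle v,Jv\rangle\ge\|E\|_F^2+\|\delta\|_\sigma^2-\tfrac45\|\gamma\|_\sigma^2\ge\tfrac16\|v\|^2.
$$
Finally, $\zeta_e^2\le8\delta_e^2+2\gamma_e^2$ and (11) give $\langle v,Jv\rangle\le25p\|v\|^2$. ∎

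**Lemma A.2 (One update).** *An iteration of Algorithm 1 maps centered states to centered states. This remains true if the new $y$ has error at most $M^{-3}$ in the $H$-norm and each new $\omega_e$ has relative error at most $M^{-4}$.*

*Proof.* We mark the new state with $+$ and set $v=(y^+-y,H^+-I)$.

1. Without truncation and rounding, $v$ would equal $-\alpha\mathcal G(0)$. A column outside $\mathcal A$ has $\sigma_e\le2M^{-4}$ and $\omega_eR_e\le4M^{-4}$, so discarding it changes $v$ by $O(M^{-4})$. Rounding changes $v$ by $O(M^{-3})$, because $\sum_e\omega_e^+R_e=O(d)$. Hence
$$
\|v+\alpha\mathcal G(0)\|\le M^{-2},\qquad \|v\|\le2\alpha\rho_0.
$$
In particular $H^+\succ0$, and all $s_e^+>0$ by (11).

2. Applying (12) with $f=1$ gives $|\eta b|\le\rho+\sqrt{5(1+\rho)d}\le2.5\sqrt d$. Increasing $\eta$ therefore changes the residual pair by at most $4\theta\sqrt d=\alpha\rho_0/25$.

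3. By Lemma A.1, $\|I-\alpha J\|\le1-\alpha/6$. In the old norm, the new residual pair has size at most
$$
\Big(1-\frac\alpha6\Big)\rho_0+25pM^{-2}+O(p^2\alpha^2\rho_0^2)+\frac{\alpha\rho_0}{25}
\le\Big(1-\frac\alpha{10}\Big)\rho_0.
$$
Here we used $p^2\alpha\rho_0=\kappa/25$. Since $H^+\succeq(1-2\alpha\rho_0)I$, passing to the new norm costs a factor of at most $(1-2\alpha\rho_0)^{-1}$. Thus $\rho^+\le\rho_0$.

4. We have $\omega_e^+\le(1+M^{-4})(2-\alpha)\sigma_e/R_e$. On the other hand,
$$
\frac{\sigma_e^+}{R_e^+}=\frac{\sigma_e}{R_e}\cdot\frac{(1-\tilde\gamma_e)^{p-1}}{(1-\delta_e)^{2p}}
\ge\frac{\sigma_e}{R_e}\exp(-O(\kappa\alpha)).
$$
So $\omega_e^+R_e^+\le2\sigma_e^+$. ∎

The iterates depend on the levels, so sparsity must be proved uniformly over all states. We use three published facts.

- For any $M$ vectors and $0<\varsigma<1$, some linear map into $O(\varsigma^{-2}\log M)$ dimensions preserves their squared lengths within a factor $1\pm\varsigma$ [15].
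- Any $m$ real polynomials of degree at most two in $q$ variables have at most $(O(m))^q$ sign patterns in $\{-,0,+\}^m$ [16].
- Let $k\ge4$ be even, and let $N$ be a sum of $k$-wise independent $[0,1]$-valued variables with $\mathbb EN=m$. Then $\Pr(|N-m|\ge a)\le8((km+k^2)/a^2)^{k/2}$ [17]. In particular,
$$
\Pr\big(|N-m|\ge m/2+4k\big)\le8\cdot2^{-k}. \tag{13}
$$

**Lemma A.3 (Uniform sparsity).** *With probability at least $1-2^{-d}$, every strictly feasible $y$ and every $H\succ0$ satisfy*
$$
\#\{e:\sigma_e\ge M^{-4}\}\le12\,\#\{e:\sigma_e\ge1\}+O(d\Lambda^4).
$$

*Proof.* There are only $d$ slack columns, so it suffices to count ordinary ones.

1. Put $\chi_e=\Lambda(2-\log_2r_e)$. Then
$$
\sigma_e=M^{4(h_e-\chi_e)}.
$$
Thus $\sigma_e\ge1$ means $h_e\ge\chi_e$, and $\sigma_e\ge M^{-4}$ means $h_e\ge\chi_e-1$.

2. Apply the first fact to the vectors $H^{-1/2}a_e$ and rescale. This gives a matrix $Q$ with $O(\Lambda^3)$ rows such that $R_e\le|Qa_e|^2\le2^{1/\Lambda}R_e$ for all $e$. Hence
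$$
\hat\chi_e:=\Lambda\big(2-\log_2(|Qa_e|^2/s_e^2)\big)\in[\chi_e-1,\chi_e].
$$
Let $j_e$ be $\lceil\hat\chi_e\rceil$ clipped to $[-1,\Lambda+2]$. Then
$$
h_e\ge j_e+1\ \Rightarrow\ \sigma_e\ge1,\qquad
\sigma_e\ge M^{-4}\ \Rightarrow\ h_e\ge j_e-1. \tag{14}
$$

3. The vector $(j_e)$ is determined by the signs of the polynomials
$$
|Qa_e|^2-2^{2-i/\Lambda}\big(c_e-\langle a_e,y\rangle\big)^2,\qquad -1\le i\le\Lambda+2.
$$
These are $O(M\Lambda)$ quadratics in the $O(d\Lambda^3)$ variables $(Q,y)$. So $(j_e)$ belongs to a family of size $2^{O(d\Lambda^4)}$ that does not depend on the levels.

4. Fix a member of this family. Let $N_\pm=\#\{e:h_e\ge j_e\pm1\}$ and $m_\pm=\mathbb EN_\pm$. For every integer $j$,
$$
\Pr(h_e\ge j-1)\le4\Pr(h_e\ge j+1)+2/M,
$$
so $m_-\le4m_++2$. By (13), outside an event of probability $16\cdot2^{-k}$,
$$
m_+\le2N_++8k,\qquad N_-\le\tfrac32m_-+4k\le12N_++52k+3.
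$$
Since $k$ is a large multiple of $d\Lambda^4$, a union bound over the family and (14) finish the proof. ∎

### A.2 Theorem 5.1 and Theorem 5.2

*Proof of Theorem 5.1.*

1. **The initial state is centered.** The $i$-th slack column has $s_i=4/b_i\ge4$ and $r_i=\sigma_i=\omega_iR_i=1$. In (6), the slack terms cancel $\eta b$ and $H$ exactly.

   For an ordinary column $e$, we have $s_e\ge\sum_{i\in e}(s_i-1)>0$, where the sum runs over the support of $a_e$. It has at least two terms, each at least $3$. Hence
$$
s_e^2\ge\sum_{i\in e}\big((s_i-1)^2+3(s_i-1)\big)\ge\sum_{i\in e}s_i^2=R_e.
$$
So $r_e\le1$, $\sigma_e\le2^{-p}$, and $\rho\le2M2^{-p}\le\rho_0$. By Lemma A.2, all later states are centered too.

2. **The primal point is feasible.** Formula (7) gives
$$
\sum_ex_ea_e=\big((g_{\mathcal A}+\eta b)-g_{\mathcal A}\big)/\eta=b.
$$
In coordinates with $H=I$, (10) gives
$$
|a_e^\top H_{\mathcal A}^{-1}g_{\mathcal A}|/s_e\le\tfrac43\sqrt5\,\big(\rho+O(M^{-3})\big)\le\tfrac12.
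$$
Therefore $x_e\ge\sigma_e/(2\eta s_e)>0$ on $\mathcal A$.

3. **The gap is small.** We have
$$
\langle c,x\rangle-\langle b,y\rangle=\sum_ex_es_e\le\frac3{2\eta}\sum_e\sigma_e\le\frac{2d}\eta=8d(1+\theta)^{-t}.
$$

4. **The stored set is small.** Since $\sum_e\sigma_e\le2d$, at most $2d$ columns have $\sigma_e\ge1$. Lemma A.3 then bounds $|\mathcal A|$ in all iterations at once. ∎

*Proof of Theorem 5.2.*

1. **Precision.** We stop when $\eta$ reaches $4d/\epsilon$. Until then, all relevant quantities are polynomially bounded in $U$:

   - Since $x_e\le1$, we have $1/s_e\le2\eta M^4$ on $\mathcal A$. Hence $H\preceq\frac43H_{\mathcal A}\preceq U^{O(1)}I$.
   - For the slack columns, $\sum_ib_is_i=\sum_ib_i-\langle b,y\rangle\le d+2d/\eta\le9d$. This bounds $y$ and $(H^{-1})_{ii}\le5s_i^2$.
   - Every column satisfies $s_e^2\ge R_e/5\ge U^{-O(1)}$.

   Words of $O(\log U)$ bits therefore meet the tolerances of Lemma A.2 when $\sigma_e$ is tested against $1.5M^{-4}$. The linear systems can be solved to this accuracy within the stated memory, for example by gradient descent. At the end, we round $x$ downward with relative error $U^{-O(1)}$ and assign the remainder to the slack columns. This keeps $x$ feasible and adds at most $\epsilon/2$ to the gap.

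2. **Part (a).** The sweep and memory bounds follow from Theorem 5.1 and (3).

   For the running time, $H$ and $H_{\mathcal A}$ are symmetric diagonally dominant with $\tilde O(n)$ nonzero entries. Such systems can be solved to relative error $U^{-O(1)}$ in $\tilde O(n)$ operations [18]. Before a sweep, compute the diagonal of $H^{-1}$ with $2n$ solves. When row $i$ of $C$ arrives, one more solve gives row $i$ of $H^{-1}$, and hence all the values
$$
R_{ij}=(H^{-1})_{ii}+(H^{-1})_{n+j,n+j}+2(H^{-1})_{i,n+j}.
$$
The levels of that row take $\tilde O(n)$ operations by multipoint polynomial evaluation.

3. **Part (b).** Cancel cycles in the support of the stored plan, each time in a direction that does not increase the cost. This gives a vertex of $\Sigma(\mu,\nu)$ of cost less than $W+Z^{-2}$. Every vertex has entries in $Z^{-1}\mathbb Z$ and cost in $Z^{-2}\mathbb Z$, so this vertex is optimal.

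4. **Part (c).** Discard edges of nonpositive weight. Use (2) with $d=n$, $b=\mathbf 1$, and a column of cost $2-w_e/w_{\max}$ for each edge. Take $M>n^2$ so that vertex pairs can serve as column names. The objective equals $n-\sum_ex_ew_e/w_{\max}$.

   Once the gap is below $1/w_{\max}$, the stored edges carry a fractional matching of weight greater than $\mathrm{OPT}-1$. By integrality they contain an optimal matching, which can be found in memory. If edges arrive in arbitrary order, compute each $R_e$ by its own linear solve.

5. **Part (d).** Apply Theorem 5.1 to (8) and repair the result as in Section 4. The $n$ columns of the variable $m$ have $K$ ones each. All other columns have at most two, so the stored columns occupy $\tilde O(Kn)$ bits. ∎

## B Lower Bound

### B.1 Chasing a Pointer through Permutations

Players $1,\dots,L$ hold independent uniform permutations $\pi_1,\dots,\pi_L$ of a set of size $N\ge16$. Fix $z_1$ and put $z_{\ell+1}=\pi_\ell(z_\ell)$. The players write at most $B$ bits on a public board in $T$ rounds. In each round they take turns in the order $L,\dots,1$, and the board determines when a turn ends.

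**Lemma B.1.** *If $z_{L+1}$ can be guessed from the board with probability at least $2/3$, then $T+20B/N\ge L/3$.*

The proof uses the density-restoring partition of [19], which was applied to pointer chasing in [20]. A related decomposition for permutations appears in [21]. Step 4 below is what yields communication of order $NL$.

*Proof.* By averaging, we may fix the players' random bits. During the run we disclose extra information, which the players ignore. Each disclosure concerns one permutation. Hence, given all public information, the $\pi_\ell$ remain independent and uniform on certain sets $X_\ell$.

Some public values $\pi_\ell(z)$ are declared *fixed*, and $f_\ell$ denotes their number. We also maintain a *front* $F$, initially $1$, such that $z_F$ is public and, if $F\le L$, the value $\pi_F(z_F)$ is not fixed. For $\ell\ge F$ we maintain the following property.

> $(*)$ Either all values of $\pi_\ell$ are fixed, or each unfixed value equals any given point with probability at most $4/N$.

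1. **Restoring $(*)$.** Suppose a player $\ell>F$ with $f_\ell<N$ has written a bit. Write $X=X_\ell$ and $f=f_\ell$. Call a set of $t$ further assignments $z\mapsto z'$ *likely* if the fraction of the current candidates that satisfy it is at least
$$
2^t\,\frac{(N-f-t)!}{(N-f)!}.
$$
The empty set is likely. Choose a maximal likely set and disclose whether $\pi_\ell$ satisfies it. If so, fix its values and stop. Otherwise repeat with the remaining candidates.

   On stopping, maximality shows that any one further assignment has probability less than $2/(N-f-t)$. If $f+t\le N/2$, then $(*)$ holds. Otherwise disclose and fix all of $\pi_\ell$.

2. **Counting fixed values.** Put $\Delta_\ell=\log_2((N-f_\ell)!/|X_\ell|)\ge0$, which is initially zero. Writing a bit increases $\Delta_\ell$ by at most $1$ in expectation.

   Let $X'$ be the candidate set just before the last test in step 1. By the definition of a likely set, those tests increase $\Delta_\ell+f_\ell$ by at most $\log_2(|X|/|X'|)$. The candidate sets are nested and $\pi_\ell\in X'$, so $\Pr(|X'|\le u|X|)\le u$. The expected increase is therefore at most $\log_2e$.

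   Thus the tests fix at most $(1+\log_2e)B\le2.5B$ values in expectation. Full disclosures at most double the count. The expected total is at most $5B$.

3. **Moving the front.** In each round with $F\le L$, just before the turn of player $F$, disclose $z_{F+1}$. Follow fixed values from there and move the front to the first unfixed one, or to $L+1$. The remaining speakers in that round are behind the new front, so $(*)$ is preserved.

   Let $\mathrm{len}(z)$ be the number of consecutive fixed values met when starting from $z$ at layer $F+1$. By $(*)$, the conditional expected advance is at most
$$
1+\frac4N\sum_z\mathrm{len}(z), \tag{15}
$$
where $z$ ranges over the points that are not fixed images of $\pi_F$.

4. **No value is counted twice.** Since the maps are injective, the fixed values form disjoint chains through the layers. The sum in (15) counts the values in chains that begin exactly at layer $F+1$. Chains only grow or merge, while $F$ strictly increases. So each fixed value is counted in at most one round, and
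$$
\mathbb E[F_{\rm final}-1]\le T+20B/N.
$$

5. **The final guess.** If $F_{\rm final}\le L$, the next pointer takes each value with probability at most $4/N$. The remaining permutations are independent of it, so the same is true of $z_{L+1}$. Markov's inequality gives
$$
\frac23\le\frac{T+20B/N}L+\frac4N,
$$
which proves the lemma. ∎

### B.2 Theorem 5.3

We encode the pointers in a greedy independent set and enforce the greedy choice by geometric weights. Both devices appear, for other problems, in [11].

**Lemma B.2.** *Let $w,L\ge1$, $N=4^w$ and $9w2^wL<n$. Put $Z=n^{3L+3}$. There are marginals that do not depend on the permutations, and a matrix $C\in\{0,1\}^{n\times n}$, with two properties:*

- *Each row and each column of $C$ depends on at most one $\pi_\ell$.*
- *$Z\,W(\mu,\nu)$ is a known constant plus $z_{L+1}$, read as an integer in $[0,N)$.*

*Proof.* Write pointers as pairs $(j,k)$ of $w$-bit strings, with $z_1=0$.

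1. **The graph.** For each $\ell\le L$, create three groups of vertices in the following order.

   - The first group has *literals* $x_\ell(t,a)$, for $1\le t\le2w$ and $a\in\{0,1\}$.
   - The second group has *selectors* $u_\ell(j)$, adjacent to $x_\ell(t,1-j_t)$ for all $t\le w$. It also has *negations* $\bar x_\ell(t,a)$ for $t\le w$, adjacent to $x_\ell(w+t,a)$.
   - The third group has *cells* $v_\ell(k,t,a)$ for $t\le2w$. A cell is adjacent to $\bar x_\ell(i,k_i)$ for all $i\le w$, and to $x_{\ell+1}(t,a)$. It is adjacent to $u_\ell(j)$ exactly when bit $t$ of $\pi_\ell(j,k)$ equals $a$.

   End with a group of literals $x_{L+1}$. Delete the literals with $a=1$ from the very first group, and those with $a=0$ from the last.

   There are $3L+1$ groups and at most $9w2^wL<n$ vertices. Edges join only consecutive groups, so the graph is bipartite. Only the edges between selectors and cells depend on the permutations.

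2. **The greedy set.** Process the groups in order, selecting every vertex that has no selected neighbor. We claim that $x_\ell(t,a)$ is selected exactly when bit $t$ of $z_\ell$ is $a$. This holds for $\ell=1$.

   Suppose it holds for $\ell$, and write $z_\ell=(j,k)$. The only selected selector is $u_\ell(j)$, and $\bar x_\ell(i,a)$ is selected exactly when $a\ne k_i$. So $v_\ell(k',t,a)$ is selected exactly when $k'=k$ and bit $t$ of $z_{\ell+1}$ differs from $a$. The claim for $\ell+1$ follows.

   The three groups of each layer contribute $2w$, $w+1$ and $2w$ selected vertices, whatever the permutations are.

3. **The weights.** Give every vertex in group $i\le3L$ the weight $Nn^{3L-i}$. Give $x_{L+1}(t,1)$ the weight $2^{t-1}$. Each vertex outweighs all later groups together. By induction on the groups, the greedy set is a maximum weight independent set. Its weight is a known constant plus $z_{L+1}$.

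4. **The transport problem.** Since $N\le n^2$, the total weight is at most $n^{3L+2}$. Add isolated vertices of positive integer weight so that each side has $n$ vertices and total weight $Z$. Let $\mu$ and $\nu$ be the weights divided by $Z$. Set $C_{ij}=0$ on edges and $C_{ij}=1$ elsewhere.

   Then $1-W$ is the largest mass that can be sent along edges. By the max-flow min-cut theorem, $Z(1-W)$ is the minimum weight of a vertex cover. Taking complements, $ZW+Z$ is the maximum weight of an independent set. ∎

*Proof of Theorem 5.3.* Let $c_0$ be a small absolute constant.

For (a), put
$$
L=\Big\lfloor c_0\min\{n/\sqrt S,\log(1/\epsilon)\}/\log n\Big\rfloor.
$$
If $L=0$, the claim holds because at least one sweep is needed. Otherwise choose $N=4^w\in[16S,64S]$. Then $9w2^wL<n$ and $\epsilon<1/(2Z)$. On the instances of Lemma B.2, the algorithm therefore determines $z_{L+1}$ with probability at least $2/3$.

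Each row or column can be handled by a single player, so a sweep is simulated by one round of at most $S$ bits. Lemma B.1 with $B=TS$ gives
$$
T(1+20/16)\ge L/3.
$$

For (b), define $L$ with $(n^2/S)^{1/3}$ in place of $n/\sqrt S$, and choose $N=4^w\in[16LS,64LS]$. Again $9w2^wL<n$ and $\epsilon<1/(2Z)$. Order the rows by decreasing layer. Each player runs the algorithm on the rows of that player's layer and writes the memory state on the board. A sweep is then one round of at most $LS$ bits, and Lemma B.1 with $B=TLS$ gives the same inequality. ∎
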